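\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}[1]{\mathbb{P}\left[{#1}\right]}
\newcommand{\E}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\1}[1]{\mathbf{1}[{#1}]}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RM}{\overline{R}^{M}}
\newcommand{\RW}{\overline{R}^{W}}
\newcommand{\Ent}{\mathsf{H}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Exp}{Exp}

\title{Matching Markets with Arbitrary Public Scores:\\
Uniform Preferences are Asymptotically Rank-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

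\begin{abstract}
With $n$ agents per side and uniformly random preferences, the best average rank that a side can get in a stable matching is about $\ln n$, and the average ranks of the two sides multiply to about $n$. We prove that these values are lower bounds in every balanced market with public scores. In such a market, the other side evaluates each agent through independent draws from a continuous distribution attached to that agent. The distributions are otherwise arbitrary and may depend on $n$. With high probability, every stable matching gives each side average rank at least $(1-o(1))\ln n$, and the product of the two averages is at least $(1-o(1))n$.

The logarithmic bound for the men also holds without public scores. It suffices that the men form $n^{o(1)}$ tiers, and that each man independently draws his list and his priorities from an arbitrary joint distribution attached to his tier. This extends Yao's theorem on uniform hashing to deferred acceptance. For i.i.d.\ men's lists and arbitrary fixed women's lists, the constant $1$ fails: we prove a lower bound of $(\frac12-o(1))\ln n$ and construct a market with average rank at most $(\frac34+o(1))\ln n$.
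\end{abstract}

\section{Introduction}

Stable matching~\cite{GS62} is the standard model of two-sided markets that clear without prices, such as school choice and residency matching. As is customary, we call the two sides men and women. An agent's outcome is measured by the \emph{rank} of their partner on their own list, and we write $\RM$ and $\RW$ for the average ranks of the men and of the women.

Most of what is known about ranks comes from the uniform market, in which $n$ men and $n$ women have independent and uniformly random lists. There the man-optimal stable matching has $\RM\approx\ln n$~\cite{Pit89}, and every stable matching lies near the hyperbola $\RM\,\RW=n$~\cite{Pit92}. Real preferences are far from uniform, so one wants to know what these numbers say about other markets.

Ashlagi, Braverman, Saberi, Thomas and Zhao~\cite{ABSTZ21} studied logit preferences with a constant number of tiers and constant scores. If the women's tiers have proportions $\bm\epsilon$ and scores $\bm\alpha$, and the men's have proportions $\bm\delta$ and scores $\bm\beta$, their formulas for the man-optimal matching give
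\[
\RM\approx\frac{\bm\epsilon\cdot\bm\alpha}{\alpha_{\min}}\ln n,
\qquad
\RM\,\RW\approx(\bm\epsilon\cdot\bm\alpha)(\bm\epsilon\cdot\bm\alpha^{-1})(\bm\delta\cdot\bm\beta)(\bm\delta\cdot\bm\beta^{-1})\,n .
\]
Both constants are at least one, and the authors observe that heterogeneity on one side hurts the other. We ask whether this is a general law. Can any distribution of tastes and qualities give better ranks than the uniform one?

We consider two broad extensions of their model. A side \emph{uses public scores} if its members rank the other side by independent random costs, where the distribution of a cost depends only on the agent being ranked. Every agent may have a different continuous distribution, and nothing is assumed to be bounded. In a market with \emph{$k$ general tiers of men}, each man independently draws his list, together with his priority at every woman, from an arbitrary distribution attached to his tier.

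In a balanced market, the following hold with high probability and up to a factor $1\pm o(1)$. The lower bounds apply to all stable matchings at once.
\begin{enumerate}
\item (Theorem~\ref{thmMain}.) If both sides use public scores, then
\[ \RM\ge\ln n,\qquad \RW\ge\ln n,\qquad \RM\,\RW\ge n. \]
The last two bounds also hold if only the women use public scores and the men, independently, draw i.i.d.\ lists from any distribution.
\item (Theorem~\ref{thmTiers}.) With $k=n^{o(1)}$ general tiers of men, $\RM\ge\ln n$.
\item (Theorems~\ref{thmHalf} and~\ref{thmExample}.) If the men's lists are i.i.d.\ and the women's lists are fixed, then $\RM\ge\frac12\ln n$. In some such markets the man-optimal matching has $\RM\le\frac34\ln n$.
\end{enumerate}
The uniform market attains each bound in the first two results. Theorem~\ref{thmTiers} also covers more tiers, and markets with fewer men than women.

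\subparagraph*{Intuition and Observations.}
With uniform lists, $\ln n$ is a coupon collector bound. If the average woman gets $\lambda$ proposals, then about $ne^{-\lambda}$ women get none, and deferred acceptance continues until there are no such women. One might hope that structured lists spread proposals more evenly. We show that in the first two settings they cannot. After a small perturbation of the market, and conditional on suitable information, the demand for a typical woman is a sum of independent rare events. She is therefore at least about as likely to be missed as a Poisson count with the same mean would predict.

The second result allows priorities to depend on the submitted list. It covers random serial dictatorship, immediate acceptance with lotteries, and any other rule that computes a man's priorities from his own list, attributes and lottery numbers. No such rule improves asymptotically on the average rank of the uniform market.

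The third result shows that i.i.d.\ lists alone do not force the bound $\ln n$. If the women can recognize polynomially many classes of men, of exactly known sizes, then they can send a guaranteed number of men to search each region of the market. A guaranteed number of searches finds the last vacancies more cheaply than a Poisson number does.

\subparagraph*{Techniques.}
For the logarithmic bounds, we fix a woman and stop every man who reaches her. We then condition on the men who are matched elsewhere. The \emph{woman}-optimal stable matching of those men gives an exact description of this conditioning, under which all the other men remain independent. Letting a few men abandon their lists then makes each remaining man unlikely to reach the fixed woman.

For the product bound, we condition on the existence of a stable matching below the hyperbola and study the entropy of a random couple. Stability forces an entropy parameter $z$ to satisfy $e^z\le 1+z$ up to a small error, so $z$ is close to zero. Low ranks would force $z$ to be bounded away from zero.

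\subsection{Related literature}

Wilson~\cite{Wil72} and Knuth~\cite{Knu76} connected deferred acceptance to the coupon collector, and Pittel~\cite{Pit89,Pit92} proved the laws quoted above. Unbalanced uniform markets are analyzed in~\cite{AKL17}. When the men's lists are uniform, the expected average rank is asymptotic to $\ln n$ for arbitrary women's lists, both under deferred acceptance~\cite{Kno07} and under immediate acceptance~\cite{Ort26}. Our results remove the uniformity of the proposers' lists.

The closest work on non-uniform markets is~\cite{ABSTZ21} and its sequel~\cite{ABZ23}. The sequel treats logit markets with personalized scores of bounded ratio. It shows that rescaled ranks are approximately exponential in every stable matching, with roughly reciprocal scales on the two sides. Like~\cite{Pit92,ABZ23}, our product bound starts from the calculation behind Knuth's integral formula for the probability of stability. We need neither bounded ratios nor logit noise, but we prove only a lower bound. The uniform market is also known to be asymptotically extremal for the number of stable pairs under popularity preferences with common scores~\cite{GMM19}. Describing a man by a list and a vector of priorities follows~\cite{AL16}. Arnosti~\cite{Arn22} builds a continuum model on the assumption that demand is Poisson.

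Serial dictatorship with i.i.d.\ lists is the same process as greedy open-address hashing. Yao~\cite{Yao85}, building on~\cite{AKS78}, proved that uniform hashing asymptotically minimizes its average cost at any fixed load. The idea of fixing one cell and setting aside the keys that reach it comes from that work. Theorem~\ref{thmTiers} extends Yao's bound to tables in which keys evict each other by priority, including Robin Hood hashing~\cite{CLM85}, and to full tables. A logarithmic lower bound for one eviction rule and fixed-offset probe sequences appears in~\cite{HKL26}. Yao's bound fails for general reordering and for non-greedy insertion; see~\cite{FKK25}.

Our product bound borrows two further ideas. These are the entropy proof of Br\'egman's theorem~\cite{Rad97,CK09}, and the use of a small covering family to justify a mean-field approximation~\cite{CD16}.

Section~\ref{secDefs} defines the models. Section~\ref{secCoupon} proves a general coupon collector bound, which Section~\ref{secMen} applies to the men's ranks. Section~\ref{secProduct} treats the product of the ranks. The two longer proofs are in the appendices.

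\section{Definitions and Preliminaries}\label{secDefs}

There are $m$ men and $n\ge m$ women, and the market is \emph{balanced} if $m=n$. Preferences are strict and complete, although our proofs will shorten the men's lists. A man and a woman on his list \emph{block} a matching if each is unmatched or prefers the other to their partner. A matching is \emph{stable} if no pair blocks it.

In man-proposing deferred acceptance (DA), an unmatched man proposes to the next woman on his list, and she keeps the best proposal she has seen. This repeats until no unmatched man has anyone left to propose to. We use the following classical facts, which also hold for shortened lists.

\begin{lemma}[\cite{GS62,MW70,GS85}]\label{lemClassic}
The set of proposals made in DA does not depend on the order of execution. DA returns a stable matching that every man weakly prefers to all other stable matchings, and there is likewise a woman-optimal stable matching. All stable matchings match the same set of agents.
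\end{lemma}

Let $r_i$ be the number of proposals man $i$ makes in DA, let $S_w$ be the number woman $w$ receives, and let $S=\sum_i r_i=\sum_w S_w$. Every stable matching has $\RM\ge S/m$, with equality in the man-optimal one.

\begin{definition}
The men \emph{use public scores} if each woman $w$ has a continuous distribution function $F_w$, and each man $i$ lists the women in increasing order of costs $X_{iw}\sim F_w$. The women use public scores if they rank the men in the same way by costs $Y_{iw}\sim G_i$. All costs are independent, also across the two sides.
\end{definition}

Taking $F_w=\Exp(\alpha_w)$ gives the preferences of~\cite{ABSTZ21}, now with arbitrary individual scores. Taking $F_w(x)=F(x+q_w)$ gives the model in which utility is a common quality $q_w$ plus independent noise.

We may always normalize the costs so that
\begin{equation}\label{eqNormal}
\sum_w F_w(x)=x\qquad(0\le x\le n).
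\end{equation}
To do so, apply the nondecreasing map $x\mapsto\sum_wF_w(x)$ to every cost. The new cost of a uniformly random woman is uniform on $[0,n]$, which gives~\eqref{eqNormal}. The new costs have no atoms, so the lists are almost surely unchanged.

\begin{definition}
A man's \emph{type} consists of his list and a real cost for each woman. Each woman prefers men of lower cost, and we assume that ties have probability zero. A market has \emph{$k$ general tiers of men} if the types are independent and the men can be split into $k$ groups, with identically distributed types in each group.
\end{definition}

The list and the costs within a type may be arbitrarily dependent. A single lottery number used by all women gives random serial dictatorship. Letting the cost at $w$ be the position of $w$ on the list, plus a lottery number in $(0,1)$, gives immediate acceptance. Fixed women's lists correspond to deterministic costs.

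\subparagraph*{Notation.}
We write $\epsilon\in(0,1)$ for an arbitrarily small constant. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$. All distributions and fixed lists may depend on $n$, so this convergence is uniform over the markets considered. In particular, a result for fixed lists on one side also holds when those lists are random and independent of the other side. By the Chernoff bound we mean that a sum of independent indicators with mean $\lambda$ is at most $(1-\epsilon)\lambda$ with probability at most $e^{-\epsilon^2\lambda/2}$. We write $\Ent$ for entropy and $\KL$ for relative entropy, both in natural logarithms.

\section{A Coupon Collector Bound for Independent Types}\label{secCoupon}

Throughout this section the men's types are independent. A \emph{truncation} replaces each list by a random prefix, possibly empty, in such a way that the resulting types are still independent. The quantities $r_i$, $S_w$ and $S$ always refer to the original market. Call man $i$ \emph{cut} if his prefix has fewer than $r_i$ entries, and let $D$ be the number of cut men.

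Fix a woman $w$. The \emph{$w$-market} is obtained from the truncated market by deleting $w$, and everyone after her, from every list that contains her. Let $C_w$ be the set of men matched in its stable matchings. Call the other men \emph{unsettled}. Let $U_w$ be the number of unsettled men, and let $N_w$ be the number of them whose truncated list contains $w$.

\begin{lemma}\label{lemCompare}
We have $N_w\le S_w$ and $U_w\le D+N_w$. For every $u\ge0$, at most $n-m+u$ women satisfy both $N_w=0$ and $U_w\le u$.
\end{lemma}
\begin{proof}
A run of DA in the $w$-market is an initial segment of a run in the truncated market, and also of a run in the original market. At its end, consider an unsettled man. If his truncated list contains $w$, then his next proposal goes to $w$. Otherwise he has been rejected by his whole truncated list, so he is cut. This proves the first two claims.

If $N_w=0$, the run is a complete run of DA in the truncated market. That market then has exactly $n-m+U_w$ unmatched women, and $w$ is one of them. Its set of unmatched women does not depend on $w$, which proves the last claim.
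\end{proof}

Let $\F_w$ be the $\sigma$-field generated by $C_w$ and the truncated types of its members. For a set $C$ of men, let $\nu_C$ be the woman-optimal stable matching of the $w$-market restricted to the men in $C$. Say that a type is \emph{shut out by $\nu_C$} if every woman on its $w$-market list has a partner in $\nu_C$ whom she prefers to that type.

\begin{lemma}\label{lemIndependent}
Conditional on $\F_w$, the truncated types of the unsettled men are independent. Each has its prior distribution, conditioned on being shut out by $\nu_{C_w}$.
\end{lemma}
\begin{proof}
Fix a set $C$. We claim that $C_w=C$ if and only if $\nu_C$ matches all of $C$ and shuts out every man outside $C$.

If the latter holds, then $\nu_C$ is stable in the whole $w$-market, so $C_w=C$. Conversely, suppose that $C_w=C$, and let $\mu$ be a stable matching of the $w$-market. It remains stable when the men outside $C$ are removed, so $\nu_C$ matches all of $C$ by Lemma~\ref{lemClassic}. Every woman on the list of a man outside $C$ prefers her partner in $\mu$ to him. She weakly prefers $\nu_C$ to $\mu$, so he is shut out.

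Once the types in $C$ are fixed, the event $C_w=C$ is therefore either impossible or an intersection of separate conditions, one for each man outside $C$. The lemma follows from independence.
\end{proof}

Conditional on $\F_w$, the count $N_w$ is thus a sum of independent indicators, one for each unsettled man $i$, with means
\[
\theta_{iw}=\frac{\P{\text{$i$ is shut out and his truncated list contains $w$}}}{\P{\text{$i$ is shut out}}}.
\]
Here the probabilities are over the prior of $i$, with $\nu_{C_w}$ held fixed. Put $\Lambda_w=\sum_i\theta_{iw}$ and $\theta_w=\max_i\theta_{iw}$, both zero if no man is unsettled. Since $1-\theta\ge e^{-\theta/(1-\theta)}$, for any $\eta<1$ we get
\begin{equation}\label{eqZero}
\P{N_w=0\mid\F_w}\ge e^{-\Lambda_w/(1-\eta)}\qquad\text{whenever }\theta_w\le\eta .
\end{equation}
The next proposition reduces a lower bound on $S$ to finding a truncation that cuts few men and makes $\theta_w$ small.

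\begin{proposition}\label{propCriterion}
Let $u=u(n)\ge0$ and $\eta=\eta(n)\to0$, and suppose that
\[ \ell:=\ln\frac{n}{n-m+u+\ln n}\to\infty. \]
Suppose that some truncation satisfies
\begin{enumerate}
\item[(a)] $\P{D>u,\ S\le n\ln n}=o(1)$;
\item[(b)] $\sum_w\P{\Lambda_w\le\ln n,\ \theta_w>\eta}=o(n)$.
\end{enumerate}
Then $S\ge(1-\epsilon)n\ell$ with high probability.
\end{proposition}
\begin{proof}
Let $\lambda=(1-\epsilon)\ell\le\ln n$, and call $w$ \emph{poor} if $N_w\le(1-\epsilon)\lambda$. If $w$ is poor and $D\le u$, then $U_w\le u+\ln n$. So in that case one of the following events occurs.
\begin{enumerate}
\item She is poor and $\Lambda_w>\lambda$. By the Chernoff bound conditional on $\F_w$, this has probability at most $e^{-\epsilon^2\lambda/2}=o(1)$.
\item We have $\Lambda_w\le\lambda$ and $\theta_w>\eta$. These probabilities sum to $o(n)$ by (b).
\item The event $E_w=\{U_w\le u+\ln n,\ \Lambda_w\le\lambda,\ \theta_w\le\eta\}$ occurs. It belongs to $\F_w$, so~\eqref{eqZero} and Lemma~\ref{lemCompare} give
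\[
e^{-\lambda/(1-\eta)}\sum_w\P{E_w}\le\sum_w\P{N_w=0,\ U_w\le u+\ln n}\le ne^{-\ell}.
\]
Hence these probabilities also sum to $o(n)$.
\end{enumerate}
By Markov's inequality, with high probability either $D>u$ or at most $\epsilon n$ women are poor. In the second case, $S\ge\sum_wN_w\ge(1-\epsilon)^3n\ell$. In the first case, (a) gives $S>n\ln n\ge n\ell$ outside an event of probability $o(1)$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\section{Rank Achieved by the Men}\label{secMen}

We now apply Proposition~\ref{propCriterion} with three different truncations.

\subsection{General tiers}

Unsettled men in the same tier have the same value of $\theta_{iw}$. It therefore suffices to make sure that each tier has many more than $\ln n$ unsettled men.

\begin{theorem}\label{thmTiers}
Consider a market with $n$ women and $m\le n$ men in $k$ general tiers, and let
\[ \ell=\ln\frac{n}{n-m+2k\ln^2n}. \]
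For $n$ larger than an absolute constant, $\E{S}\ge(1-2/\ln n)\,n\ell$. If $\ell\to\infty$, then also $S\ge(1-\epsilon)n\ell$ with high probability.
\end{theorem}
\begin{proof}
Let $h=\ln^2n$ and $\eta=2/\ln n$. In a tier of size $s$, empty each man's list independently with probability $\min(1,h/s)$, and leave the other lists unchanged. The cut men are exactly those with empty lists, so $D$ has mean and variance at most $kh$.

In a tier with $s\le h$ every list is empty, and $\theta_{iw}=0$. By the Chernoff bound, every other tier has at least $h/2$ empty lists, except with probability $ne^{-h/8}\le1/n$. Men with empty lists are unsettled, and the unsettled men of a tier share one value of $\theta_{iw}$. So outside the exceptional event, $\theta_w\le2\Lambda_w/h$. This shows that
\begin{equation}\label{eqTierBad}
\P{\Lambda_w\le\ln n,\ \theta_w>\eta}\le1/n .
\end{equation}
Condition (b) follows. Condition (a) holds with $u=2kh-\ln n$ by Chebyshev's inequality. This proves the second claim.

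For the first claim, \eqref{eqZero} implies that in all cases
\[
e^{-\Lambda_w/(1-\eta)}\le\P{N_w=0\mid\F_w}+\1{\Lambda_w\le\ln n,\ \theta_w>\eta}+1/n .
\]
By Lemma~\ref{lemCompare}, at most $n-m+D$ women have $N_w=0$. Also $\sum_w\E{\Lambda_w}=\sum_w\E{N_w}\le\E S$. Jensen's inequality and~\eqref{eqTierBad} now give
\[
\exp\left(-\frac{\E S}{(1-\eta)n}\right)\le\frac1n\sum_w\E{e^{-\Lambda_w/(1-\eta)}}\le\frac{n-m+kh+2}{n}\le e^{-\ell}.\qedhere
\]
\end{proof}

\begin{remark}
In the uniform market, the coupon collector gives $\E S\le n\sum_{j=n-m+1}^n1/j$. So the bound on $\E S$ is asymptotically sharp whenever $k=n^{o(1)}$ and $m=\Omega(n)$. The dependence on $k$ is sharp too. If $m=n$ and each of $k$ equal tiers begins its lists with its own $n/k$ women in random order, then $\E S\le n(\ln(n/k)+1)$. This matches the theorem for $k\le n^{1-\Omega(1)}$.
\end{remark}

\subsection{Public scores}

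When the women's lists are fixed, no two men need be alike. We instead let each man give up at a small constant rate as he goes down his list. He is then much more likely to give up than to reach a given woman.

\begin{theorem}\label{thmScores}
In a balanced market where the men use public scores and the women's lists are fixed, $S\ge(1-\epsilon)n\ln n$ with high probability.
\end{theorem}
\begin{proof}
Normalize as in~\eqref{eqNormal}, and let $\delta=\ln^3n/n$. Give each man an independent patience $Z_i$, which is $0$ with probability $\delta$ and is drawn from $\Exp(\delta)$ otherwise. He keeps the women with $X_{iw}<Z_i$.

We first check (b). Call $w$ \emph{prominent} if $F_w(x)>x\ln^2n/n$ for some $x\in[1,n]$. If this $x$ lies in $[2^t,2^{t+1}]$, then $F_w(2^{t+1})>2^t\ln^2n/n$. By~\eqref{eqNormal}, this holds for at most $2n/\ln^2n$ women for each integer $t$. So only $O(n/\ln n)$ women are prominent. Every other woman satisfies $F_w(x)\le(1+x)\ln^2n/n$ for all $x\ge0$.

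Fix such a woman $w$, the matching $\nu_{C_w}$, and an unsettled man $i$. Let $\xi$ be his smallest cost for a woman other than $w$ who is unmatched in $\nu_{C_w}$ or prefers him to her partner. Put $\xi=\infty$ if there is no such woman. Under his prior, $\xi$, $X_{iw}$ and $Z_i$ are independent, and he is shut out exactly when $\min(X_{iw},Z_i)\le\xi$. The numerator of $\theta_{iw}$ is thus at most
\[
\E{F_w(\min(Z_i,\xi))}\le\frac{\ln^2n}{n}\big(1+\E{\min(Z_i,\xi)}\big).
\]
The denominator is at least
\[
\P{Z_i\le\xi}=\delta+(1-\delta)\E{1-e^{-\delta\xi}}=\delta\big(1+\E{\min(Z_i,\xi)}\big).
\]
Hence $\theta_w\le1/\ln n$, and (b) holds with $\eta=1/\ln n$.

For (a), let $x_i$ be the cost of man $i$ for his DA partner in the original market. Conditional on the original costs, he is cut with probability at most $\delta(1+x_i)$. The number of women whose cost to him is at most $t\le n$ has mean $t$. By the Chernoff bound, with probability at least $1-1/n$ this number exceeds $t/2$ for every man and every integer $t\in[24\ln n,n]$. In that case $x_i\le2r_i+24\ln n+1$ for all $i$. If also $S\le n\ln n$, the conditional mean of $D$ is $O(\ln^4n)$. So (a) holds with $u=\ln^5n$ by Markov's inequality, and $\ell=(1-o(1))\ln n$.
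\end{proof}

\subsection{Arbitrary i.i.d.\ lists against fixed women's lists}

With neither tiers nor public scores, the same method gives half of the bound.

\begin{theorem}\label{thmHalf}
In a balanced market where the men's lists are i.i.d.\ and the women's lists are fixed, $S\ge(\frac12-\epsilon)n\ln n$ with high probability.
\end{theorem}
\begin{proof}
Shorten every list to $t=\lceil\sqrt n\rceil$ entries, and empty it independently with probability $\delta=\ln^2n/\sqrt n$. Let $p_w$ be the probability that $w$ is among the first $t$ entries of an original list. Since $\sum_wp_w=t$, all but $n/\ln n$ women have $p_w\le t\ln n/n$. A man with an empty list is shut out, so these women have $\theta_w\le p_w/\delta\le2/\ln n$. This gives (b).

The number of cut men is at most $S/t$ plus the number of empty lists. So (a) holds with $u=3\sqrt n\ln^2n$, and $\ell=(\frac12-o(1))\ln n$.
\end{proof}

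The constant $\frac12$ cannot be replaced by $1$.

\begin{theorem}\label{thmExample}
There are balanced markets with i.i.d.\ men's lists and fixed women's lists in which $S\le(\frac34+o(1))n\ln n$ with high probability.
\end{theorem}

In the construction, almost all men propose uniformly until $k=n^{1/4-o(1)}$ vacancies remain. This takes about $n\ln(n/k)$ proposals. The vacancies are spread over $k$ blocks of women, with $o(\ln n)$ in each. A small side market then releases exactly $d=o(\ln n)$ men to search each block. Appendix~\ref{appExample} gives the proof.

\section{The Product of the Ranks}\label{secProduct}

We now turn to the trade-off between the two sides. Here only the women need to be random.

\begin{theorem}\label{thmProduct}
For every $\epsilon>0$ there is a constant $K$ with the following property. Consider any balanced market where the men's lists are fixed and the women use public scores. With probability at least $1-e^{-n/K}$, every stable matching with $\RM\ge K$ and $\RW\ge K$ satisfies
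\[ \RM\,\RW\ge(1-\epsilon)n. \]
\end{theorem}

The proof is in Appendix~\ref{appProduct}, and we describe the idea here. In the uniform market, write $\RM\,\RW=ne^z$. The expected number of perfect matchings with these average ranks is roughly $\exp(n(1+z))$, and each is stable with probability roughly $\exp(-ne^z)$. Stable matchings can therefore exist only if $e^z\le1+z$, that is, if $z=0$.

With public scores the second estimate fails, because a matching can avoid blocking pairs by giving good partners to popular men. We instead define $z$ through the entropy of a random couple. With this definition, the inequality $e^z\le1+z$ continues to hold approximately, and $ne^z$ becomes an approximate lower bound on the product of the ranks.

Combining Theorem~\ref{thmProduct} with Section~\ref{secMen} gives our main result.

\begin{theorem}\label{thmMain}
Consider a balanced market where the women use public scores, and the men's lists are i.i.d.\ and independent of the women's. With high probability, every stable matching satisfies
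\[ \RW\ge(1-\epsilon)\ln n\qquad\text{and}\qquad\RM\,\RW\ge(1-\epsilon)n. \]
If the men also use public scores, or if there are only $n^{o(1)}$ distinct distributions $G_i$, then with high probability every stable matching also satisfies $\RM\ge(1-\epsilon)\ln n$.
\end{theorem}
\begin{proof}
The bound on $\RW$ is Theorem~\ref{thmScores} with the sides exchanged. Theorem~\ref{thmHalf} gives $\RM\ge\frac13\ln n$ with high probability. Both averages therefore exceed $K$ in every stable matching, and Theorem~\ref{thmProduct}, applied conditionally on the men's lists, gives the product bound. The last claim follows from Theorem~\ref{thmScores} in the first case and from Theorem~\ref{thmTiers} in the second.
\end{proof}

\begin{remark}
Theorem~\ref{thmProduct} needs a lower bound on $\RM$. If the men have distinct first choices and the women are uniform, the man-optimal matching has $\RM=1$ and $\RW\approx n/2$. The product bound also fails if both sides have group-specific tastes. A market that splits into two uniform halves has $\RM\,\RW\approx n/2$ in its man-optimal matching.
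\end{remark}

\section{Summary}

The ranks of the uniform market are asymptotic lower bounds for all balanced markets with public scores. The harm from heterogeneity found in~\cite{ABSTZ21} is thus, in this sense, independent of logit noise and of bounded scores. The logarithmic bound further holds for any $n^{o(1)}$ general tiers, even when priorities are designed as a function of each man's list.

Two questions remain open. For i.i.d.\ men's lists against fixed women's lists, the best constant lies between $\frac12$ and $\frac34$, and we do not know its value. We also do not know whether $\RM\,\RW\ge(1-o(1))n$ holds when both sides draw i.i.d.\ lists from arbitrary distributions. Our proof uses independent costs on one side.

\appendix

\section{A market that beats the coupon collector}\label{appExample}

This appendix proves Theorem~\ref{thmExample}. Let
\[
k=\left\lfloor\frac{n^{1/4}}{\ln n}\right\rfloor,\qquad
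s=2k\lceil\ln^2n\rceil,\qquad
d=2\left\lceil\frac{\ln n}{\ln\ln n}\right\rceil,\qquad
t=\lceil\ln^3n\rceil,\qquad
v=n-ks+k .
\]
There are $v-k$ \emph{ordinary} men, and $k$ classes $J_1,\dots,J_k$ of $s$ \emph{special} men each. The men in each class are numbered $1,\dots,s$. The women consist of:
\begin{itemize}
\item a set $V$ of size $v$, split into blocks $V_1,\dots,V_k$ of size at most $2v/k$;
\item sets $A_c$ and $B_c$ of size $(s-d)/2$ each, for $c=1,\dots,k$;
\item an overflow set $O$ of size $kd-k$.
\end{itemize}
Each side has $n$ agents.

Every man independently draws a uniform ordering of $V$, a uniform \emph{home} $c^*\in\{1,\dots,k\}$, and a fair coin. His list has four stages. After the first stage, each set is listed in a fixed order.
\begin{enumerate}
\item The first $t$ women of his ordering of $V$.
\item For $c=1,\dots,k$: the sets $A_c,B_c$ if his coin is heads, and $B_c,A_c$ if it is tails. For $c=c^*$, the second of the two sets is skipped.
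\item The women of $V_{c^*}$ not yet listed, followed by $O$.
\item Everyone else.
\end{enumerate}

Fix a common order of the special men. Each woman in $V$ ranks the ordinary men first, in an independent uniform order, and then the special men in the common order. Women in $O$ rank the special men first, in the common order. Women in $A_c$ rank $J_c$ first, in the order $1,\dots,s$, and women in $B_c$ rank $J_c$ first, in the order $s,\dots,1$. The rest of each list is arbitrary.

We show that with high probability there is a stable matching in which the men's ranks sum to at most $(\frac34+o(1))n\ln n$. This bounds $S$ by Lemma~\ref{lemClassic}. By averaging, the same then holds for some fixed choice of the orders used by $V$.

\subparagraph*{The ordinary men.}
Run DA between the ordinary men and $V$, using the men's full orderings of $V$. This is a uniform market, and it leaves $k$ women \emph{vacant}. The following hold with high probability.
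\begin{enumerate}
\item No man makes more than $t$ proposals, so all of them stay in stage~1. Indeed, in a balanced uniform market the largest number of proposals by one man is $O(\ln^2n)$ with high probability (\cite{Pit92}; also \cite[Corollary~3.6]{ABSTZ21}). Removing men only removes proposals.
\item There are at most $v\ln(v/k)+v$ proposals. Their number is dominated by the time to collect $v-k$ out of $v$ uniform coupons. That time has mean at most $v\ln(v/k)$ and variance at most $v^2/k$.
\item Each block contains at most $d$ vacant women. By symmetry the vacant set is uniform, so this fails with probability at most $k\binom kd(2/k)^d\le k2^d/d!=o(1)$.
\item No special man has a vacant woman in stage~1. This fails with probability at most $ks\cdot tk/v=o(1)$.
\end{enumerate}

\subparagraph*{The special men.}
For each $c$, run DA between $J_c$ and $A_c\cup B_c$, using only stage~2 of the lists. Call a man in $J_c$ \emph{local} if his home is $c$. The women of $A_c$ share a ranking of $J_c$ and are listed consecutively, so together they keep the best $|A_c|$ men who reach them, or all such men if there are fewer. The same is true of $B_c$. We claim that with high probability, for every $c$, all of $A_c\cup B_c$ is matched and the $d$ unmatched men of $J_c$ are local.

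Suppose that $B_c$ has an unmatched woman, so that more than $d$ men are unmatched. Nobody has passed through all of $B_c$, so the men who reach $A_c$ are exactly those with heads. The unmatched men are then exactly the local men among those whom $A_c$ turns away. Consider the set of men with heads who are not among the best $|A_c|$ such men. It is determined by the coins. By Hoeffding's inequality, it has at most $2\sqrt s\ln n$ members except with probability $e^{-\Omega(\ln^2n)}$. Homes are independent of coins, so in that case it contains $d$ local men with probability at most
\[ \left(2\sqrt s\ln n/k\right)^d=n^{-(1/8-o(1))d}. \]
The same argument applies to $A_c$. A union bound over $c$ shows that with high probability all these women are matched, and each class has exactly $d$ unmatched men.

Now suppose that an unmatched man in $J_c$ is not local, so both sets turned him away. If his number is at most $s/2$, then $A_c$ holds only men with numbers at most $s/2$. Every local man with heads and number above $s/2$ is then unmatched. The count of such men is binomial with mean $s/(4k)\ge\frac12\ln^2n$. It exceeds $d$ except with probability $e^{-\Omega(\ln^2n)}$, which contradicts having only $d$ unmatched men. If his number is above $s/2$, the symmetric argument applies to $B_c$. This proves the claim.

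\subparagraph*{Completing the matching.}
Let the $kd$ unmatched special men choose in the common order, each taking the first available woman in stage~3 of his list. Each block is searched by exactly $d$ men, so all $k$ vacancies are filled. The remaining $kd-k$ men fill $O$.

The resulting perfect matching is stable. An ordinary man prefers only women who rejected him in the first run of DA. For a special man, consider a woman he prefers to his partner. If she is in stage~1, she holds an ordinary man. If she is in stage~2, she either rejected him in DA or holds a man of her own class while he belongs to another. If she is in stage~3, she holds an ordinary man or an earlier special man. In every case she prefers her partner.

Finally, the men's ranks sum to at most
\[
v\ln(v/k)+v+ks(t+ks)+kd(2v/k+kd)=\left(\tfrac34+o(1)\right)n\ln n,
\]
because $k^2s^2=O(n)$ and $d=o(\ln n)$.\qed

\section{Proof of the product bound}\label{appProduct}

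This appendix proves Theorem~\ref{thmProduct}. Suppose that it fails for some $\epsilon\in(0,1)$. Then for every integer $K$ there is a market in which, with probability more than $e^{-n/K}$, some stable matching has $\RM,\RW\ge K$ and $\RM\,\RW<(1-\epsilon)n$. All limits below are taken along this sequence of markets, on which $n\to\infty$.

The average $\RM$ takes at most $n^2$ values. So there is a deterministic number $a$ such that, with $b=n/a$, with probability $e^{-o(n)}$ some stable matching satisfies
\begin{equation}\label{eqBad}
\RM=a,\qquad\RW\le(1-\epsilon)b .
\end{equation}
Moreover $a,b\ge K$, so both tend to infinity.

Let $x_{iw}$ be the rank of $w$ on the list of $i$, divided by $a$. Normalize the women's costs as in~\eqref{eqNormal} and divide them by $b$, so that
\begin{equation}\label{eqScale}
\sum_iG_i(y)=by\qquad(0\le y\le a).
\end{equation}
Fix an integer $L\ge10$ and put $\gamma=30\ln L/L$. We take $L$ so large that
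\begin{equation}\label{eqL}
2-\epsilon+\frac1L\le\left(2-\frac\epsilon2\right)\left(1-\frac5L\right),\qquad
-\ln\left(1-\frac5L\right)\le\frac\epsilon4,\qquad
\gamma<e^{-\epsilon/4}-1+\frac\epsilon4 .
\end{equation}

\subsection{Discarding exceptional couples}

Call man $i$ \emph{modest} if $G_i(L)\le L^2/a$. By~\eqref{eqScale}, at most $n/L$ men are not modest. Call a pair $(i,w)$ \emph{admissible} if $i$ is modest and $x_{iw}\le L$. A partial matching is admissible if all its pairs are. These notions are deterministic. Each man is in at most $La$ admissible pairs, so
\begin{equation}\label{eqMass}
\sum_{(i,w)\text{ admissible}}G_i(L)\le La\cdot Lb=L^2n .
\end{equation}

Call woman $w$ \emph{typical} if $|\{i:Y_{iw}\le y\}|\ge b(y-1/L)$ for all $y\in[0,L]$. The count has mean $by$ and variance at most $bL$. Chebyshev's inequality at the multiples of $1/(2L)$ shows that a woman is atypical with probability $O(L^5/b)=o(1)$. The women are independent. So the probability that more than $n/L$ of them are atypical is at most $2^n\,o(1)^{n/L}$, which is eventually below $e^{-n}$. We may therefore exclude this event.

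Take a stable matching satisfying~\eqref{eqBad}, and let $y_w$ be the cost of $w$ for her partner. If $w$ is typical, her rank divided by $b$ is at least $\min(y_w,L)-1/L$. Keep only the couples $(i,w)$ that are admissible and have $w$ typical and $y_w\le L$. By Markov's inequality, at most $n/L$ couples have $x_{iw}>L$, and at most $2n/L$ typical women have $y_w>L$. So we keep $n'\ge(1-5/L)n$ couples. By~\eqref{eqL}, they satisfy
\begin{equation}\label{eqCost}
\sum(x_{iw}+y_w)\le(2-\epsilon+1/L)n\le(2-\epsilon/2)n' .
\end{equation}

\subsection{Fixing the blocking intensities}

For an admissible partial matching $\sigma$, a woman $w$ and $y\in[0,L]$, define
\[
\Psi^\sigma_w(y)=\sum_{i\text{ matched by }\sigma}\1{x_{iw}\le x_{i\sigma(i)}}\,G_i(y).
\]
Apart from the term for her own partner, this is the expected number of these men who would block with $w$ if her cost were $y$. For a tuple of functions $f=(f_w)_w$, write $\|f\|=\sum_w\sup_{0\le y\le L}|f_w(y)|$.

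\begin{lemma}\label{lemCover}
There is a deterministic family of $e^{o(n)}$ tuples $\Phi$ such that every admissible $\sigma$ has $\|\Psi^\sigma-\Phi\|\le9L^2a^{-1/8}n$ for some $\Phi$ in the family.
\end{lemma}
\begin{proof}
Let $\kappa=a^{-1/2}$. The family consists of the tuples $\Psi^\tau/\kappa$, where $\tau$ is admissible and has at most $3\kappa n$ couples. There are at most $Lan$ admissible pairs, so the family has at most $(eLa/(3\kappa))^{3\kappa n}=e^{o(n)}$ members.

Given $\sigma$, form $\tau$ by keeping each couple independently with probability $\kappa$, and let $\Phi=\Psi^\tau/\kappa$. Put $\psi_w=\Psi_w^\sigma(L)$, so that $\sum_w\psi_w\le L^2n$ by~\eqref{eqMass}. For each $y$, the variable $\Phi_w(y)$ has mean $\Psi^\sigma_w(y)$. Since the men are modest, its variance is at most $\kappa^{-1}(L^2/a)\psi_w=L^2\kappa\psi_w$.

Let $q=\lceil\kappa^{-1/4}\rceil$. By continuity, we can choose $q$ points, the last being $L$, at which $\Psi_w^\sigma$ equals $\psi_w/q,2\psi_w/q,\dots,\psi_w$. Both $\Phi_w$ and $\Psi^\sigma_w$ are nondecreasing and vanish at $0$. Their largest difference is therefore at most $\psi_w/q$ plus the sum of their absolute differences at these points. By the Cauchy--Schwarz inequality,
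\[
\E{\|\Psi^\sigma-\Phi\|}\le\sum_w\left(\frac{\psi_w}q+qL\sqrt{\kappa\psi_w}\right)\le L^2n\left(\frac1q+q\sqrt\kappa\right)\le3L^2a^{-1/8}n .
\]
By Markov's inequality, with positive probability both this error and the size of $\tau$ are at most three times their means.
\end{proof}

There are at most $(eL/5)^{5n/L}$ choices for the set of men we kept, and as many for the set of women. We now take a union bound over these sets and over the family in Lemma~\ref{lemCover}. It gives deterministic sets $I$ of men and $J$ of women, of a common size $n'\ge(1-5/L)n$, and a deterministic $\Phi$, for which the following event $\mathcal E$ has probability at least $e^{-\gamma n'}$. There is an admissible bijection $\sigma:I\to J$ such that, with $y_{\sigma(i)}=Y_{i\sigma(i)}$,
\begin{enumerate}
\item[(E1)] no pair in $I\times J$ blocks $\sigma$;
\item[(E2)] $y_w\le L$ for all $w\in J$, and $\sum_{i\in I}(x_{i\sigma(i)}+y_{\sigma(i)})\le(2-\epsilon/2)n'$;
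\item[(E3)] $\|\Psi^\sigma-\Phi\|\le9L^2a^{-1/8}n=o(n')$.
\end{enumerate}

\subsection{The entropy of a random couple}

From now on, probabilities and expectations are conditional on $\mathcal E$, and $\sigma$ is the first bijection, in some fixed order, that witnesses $\mathcal E$. Sums run over $i\in I$ and $w\in J$. Define densities $\rho_{iw}\le e^{\gamma n'}$ by
\[ \P{\sigma(i)=w,\ y_w\in dy}=\rho_{iw}(y)\,dG_i(y), \]
and put $p_{iw}=\P{\sigma(i)=w}$. The two quantities of interest are
\[
\Gamma=\frac1{n'}\sum_{i,w}\int\rho_{iw}\ln\rho_{iw}\,dG_i,
\qquad
\overline B=\frac1{n'}\sum_w\E{\Phi_w(y_w)} .
\]
A uniformly random couple $(i,\sigma(i),y_{\sigma(i)})$ has density $\rho/n'$. So for any nonnegative functions $g_{iw}$, Jensen's inequality applied to $\ln(g/\rho)$ gives
\begin{equation}\label{eqGibbs}
\frac1{n'}\sum_i\E{\ln g_{i\sigma(i)}(y_{\sigma(i)})}\le\Gamma+\ln\left(\frac1{n'}\sum_{i,w}\int g_{iw}\,dG_i\right).
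\end{equation}
We prove three inequalities. The first uses stability.

\begin{proposition}\label{propA}
$\Gamma+1+\overline B\le\gamma+o(1)$.
\end{proposition}
\begin{proof}
Before conditioning on $\mathcal E$, fix a bijection $\sigma$ and the costs $y$ of its couples. Each pair with $x_{iw}<x_{i\sigma(i)}$ blocks independently with probability $G_i(y_w)$. So (E1) has probability at most $e^{-B}$, where
\[ B=\sum_{i,w}\1{x_{iw}<x_{i\sigma(i)}}\,G_i(y_w). \]
Take as reference measure the counting measure on bijections, times $\prod_idG_i(y_{\sigma(i)})$. Conditional on $\mathcal E$, the pair $(\sigma,y)$ then has a density $f\le e^{\gamma n'-B}$.

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. By convexity, conditioning on less information can only decrease its mean. Hence
\begin{align*}
\gamma n'-\E B\ \ge\ \E{\ln f}
&=-\Ent(\sigma)+\E{\KL\Big(\mathrm{law}\big((y_{\sigma(i)})_i\mid\sigma\big)\,\Big\|\,\prod\nolimits_iG_i\Big)}\\
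&\ge-\Ent(\sigma)+\sum_i\E{\KL\big(\mathrm{law}(y_{\sigma(i)}\mid\sigma(i))\,\big\|\,G_i\big)}
\ =\ n'\Gamma+\Delta,
\end{align*}
where $\Delta=\sum_i\Ent(\sigma(i))-\Ent(\sigma)\ge0$. In particular, $\Gamma\le\gamma$.

We have $B=\sum_w\Psi^\sigma_w(y_w)-\sum_iG_i(y_{\sigma(i)})$, and each term of the last sum is at most $L^2/a$. So (E3) gives $\E B\ge(\overline B-o(1))n'$.

It remains to show that $\Delta\ge(1-o(1))n'$. The function $\rho_{iw}$ vanishes unless $(i,w)$ is admissible and $y\le L$. When $p_{iw}>0$, Jensen's inequality gives
\[ \int\rho_{iw}\ln\rho_{iw}\,dG_i\ge p_{iw}\ln\frac{p_{iw}}{G_i(L)}. \]
The right side is always at least $-G_i(L)$. If $p_{iw}\ge a^{-1/2}$, it is at least $p_{iw}\ln(\sqrt a/L^2)$. Summing, and using~\eqref{eqMass} and $\Gamma\le\gamma$, we get
\[
\sum_{p_{iw}\ge a^{-1/2}}p_{iw}\le\frac{\gamma n'+L^2n}{\ln(\sqrt a/L^2)}=o(n').
\]
Thus all but $o(n')$ of the total mass $\sum p_{iw}=n'$ lies on pairs with $p_{iw}<a^{-1/2}$. Lemma~\ref{lemBregman} now gives $\Delta\ge(1-o(1))n'$.
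\end{proof}

The second inequality says that a small blocking intensity has a cost in entropy.

\begin{proposition}\label{propB}
$e^{-2-\Gamma}\le\overline B+o(1)$.
\end{proposition}
\begin{proof}
Apply~\eqref{eqGibbs} with
\[ g_{iw}(y)=\P{x_{i\sigma(i)}\ge x_{iw}}\cdot\P{y_w\ge y}. \]
If $Z$ is a real random variable and $T(z)=\P{Z\ge z}$, then $\P{T(Z)\le u}\le u$ for all $u\ge0$. Therefore $\E{\ln T(Z)}\ge-1$. Using this for each $x_{i\sigma(i)}$ and for each $y_w$ shows that the left side of~\eqref{eqGibbs} is at least $-2$.

For the right side, let $y'$ be a copy of $y$ that is independent of $\sigma$. By (E3),
\[
\sum_{i,w}\int g_{iw}\,dG_i
=\sum_{i,w}\P{x_{iw}\le x_{i\sigma(i)}}\,\E{G_i(y_w)}
=\sum_w\E{\Psi^\sigma_w(y'_w)}
\le\sum_w\E{\Phi_w(y'_w)}+o(n').
\]
Since $\Phi$ is deterministic, the last sum equals $n'\overline B$.
\end{proof}

The third inequality uses the assumption that the ranks are low.

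\begin{proposition}\label{propC}
$-2-\Gamma\le-\epsilon/4$.
\end{proposition}
\begin{proof}
Apply~\eqref{eqGibbs} with $g_{iw}(y)=e^{-x_{iw}-y}$. By (E2), the left side is at least $-2+\epsilon/2$. For each man, $\sum_we^{-x_{iw}}\le\sum_{r\ge1}e^{-r/a}\le a$. By~\eqref{eqScale}, $\sum_i\int e^{-y}\,dG_i(y)\le b$. So the right side is at most $\Gamma+\ln(n/n')$, which is at most $\Gamma+\epsilon/4$ by~\eqref{eqL}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmProduct}]
Let $z=-2-\Gamma$. Propositions~\ref{propA} and~\ref{propB} give
\[ e^z\le\overline B+o(1)\le1+z+\gamma+o(1). \]
Proposition~\ref{propC} gives $z\le-\epsilon/4$. The function $e^z-1-z$ is decreasing for $z<0$, so
\[ e^{-\epsilon/4}-1+\epsilon/4\le e^z-1-z\le\gamma+o(1). \]
This contradicts~\eqref{eqL}.
\end{proof}

\section{A lemma in probability theory}

The following inequality comes from the entropy proof of Br\'egman's theorem~\cite{Rad97}, in the weighted form used in~\cite{CK09}. We include its short proof. Let $\phi(p)=p\ln(1/p)/(1-p)$, extended continuously by $\phi(0)=0$ and $\phi(1)=1$. Note that $0\le\phi\le1$.

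\begin{lemma}\label{lemBregman}
Let $\sigma:I\to J$ be a random bijection, and let $p_{iw}=\P{\sigma(i)=w}$. Then
\[ \sum_i\Ent(\sigma(i))-\Ent(\sigma)\ge\sum_{i,w}p_{iw}\big(1-\phi(p_{iw})\big). \]
\end{lemma}
\begin{proof}
Give each $i$ an independent uniform time $t_i\in[0,1]$, and reveal the values $\sigma(i)$ in decreasing order of time. Let $Z_i$ be the sum of $p_{iw}$ over the $w$ that have not appeared before the turn of $i$. On those $w$, the numbers $p_{iw}/Z_i$ form a probability distribution that is determined by the times and the earlier values. Entropy is at most cross-entropy, so the chain rule gives
\[
\Ent(\sigma)\le\sum_i\E{-\ln\frac{p_{i\sigma(i)}}{Z_i}}=\sum_i\Ent(\sigma(i))+\sum_i\E{\ln Z_i}.
\]
Fix $\sigma$ and write $p=p_{i\sigma(i)}$. Given also $t_i=t$, the mean of $Z_i$ is $p+t(1-p)$. By Jensen's inequality,
\[ \E{\ln Z_i\mid\sigma}\le\int_0^1\ln\big(p+t(1-p)\big)\,dt=-1+\phi(p). \]
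Averaging over $\sigma$ and summing over $i$ proves the lemma.
\end{proof}

\end{document}
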